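# Spurious Pareto fronts in vector optimization of random Rayleigh quotients on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every local minimizer of a Rayleigh quotient is global. We ask whether this remains true, in the Pareto sense, for $m$ Rayleigh quotients on the unit sphere of $\mathbb R^n$ whose matrices are drawn independently from the Gaussian orthogonal ensemble. For every ordering cone, the answer changes between two and three objectives. When $m=2$, we give an exact formula for the expected number of spurious Pareto fronts and show that it is asymptotic to a positive constant times $n^{-1/6}$. When $m\ge3$, with probability tending to one there are strict local Pareto optima that are strictly dominated, and they appear near every part of the limiting Pareto front. Each of them captures monotone descent methods, including Riemannian conjugate gradient methods, from an open set of starting points.

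## 1 Introduction

Minimizing a Rayleigh quotient on the sphere is a basic problem of Riemannian optimization. Although it is nonconvex, all its local minimizers are global, so a descent method only has to avoid saddle points.

In vector optimization, several objectives are minimized together with respect to a cone. Nonlinear conjugate gradient methods for such problems were introduced by Lucambio Pérez and Prudente [14], who recently returned to their convergence [15]. Chen, Fukuda, and Sato [7] studied them on Riemannian manifolds. The convergence results concern Pareto stationarity, which is weaker than optimality. Indeed, a test on the circle in [7, Section 5] produces two fronts, one of them dominated, and the treatment of such points is left open there. The larger tests in [7] use two Rayleigh quotients on spheres with $n$ up to $200$.

In this paper, we ask whether dominated fronts are typical for this family of problems in high dimension. We take $m$ independent matrices from the Gaussian orthogonal ensemble (GOE) and prove the following.

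- For $m=2$, the expected number of spurious fronts is $(3\sqrt{2/\pi}\,\kappa\alpha+o(1))\,n^{-1/6}$. Here $\alpha$ is the angle of the dual cone, and $\kappa>0$ is a constant of the GOE spectral edge (Theorem 1). Thus, with probability $1-O(n^{-1/6})$, every locally weakly Pareto optimal point is Pareto optimal.
- For each fixed $m\ge3$, with probability tending to one, some strict local Pareto optimum is strictly dominated (Theorem 2).

The closest deterministic results concern local nonglobal minimizers of quadratic programs. Martínez [16] showed that the trust-region subproblem has at most one. Extensions are given in [1], and Song, Liu, and Xia [20] treat homogeneous problems with two constraints. Proposition 2 below is a version of this second-order theory. The underlying critical curves are classical in the study of numerical ranges [13].

For random data, Fyodorov and Le Doussal [10] counted the critical points of a scalar quadratic plus a linear term on the sphere. The numerical range of a large random matrix approaches a disc [8], and Bao and Cipolloni [3] analyzed its finer behavior through the decorrelation of extreme eigenvalues. Eigenvalue crossings were counted in expectation by Wilkinson and Austin [21] and by Breiding, Kozhasov, and Lerario [4, 5]. In particular, our quantity $p_n(0)$ is, up to normalization, the integral in [4, Remark 6]. We determine its asymptotics, and we prove that crossings of the two smallest eigenvalues occur with high probability, which does not follow from an expectation. To our knowledge, local Pareto optimality has not been studied for random quadratic forms.

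Section 2 collects definitions and known facts. Section 3 states the problem and explains the effect of dominated local optima on descent methods. Section 4 proves the two theorems, and Section 5 lists the remaining questions.

## 2 Preliminaries

Let $K\subset\mathbb R^m$, $m\ge2$, be a closed, convex, pointed cone with nonempty interior. Let $K^*$ be its dual cone, and fix $e\in\operatorname{int}K$. We write $u\preceq_K v$ if $v-u\in K$, and $u\prec_K v$ if $v-u\in\operatorname{int}K$. Given a smooth map $F$ from a manifold to $\mathbb R^m$, a point $x$ is *Pareto optimal* if $F(y)\preceq_K F(x)$ implies $F(y)=F(x)$.

**Definition 1.** A point $x$ is *spurious* if it is not Pareto optimal, but some neighborhood of $x$ contains no $z$ with $F(z)\prec_K F(x)$. It is a *trap* if $F(y)\prec_K F(x)$ for some $y$, while some neighborhood of $x$ contains no $z\ne x$ with $F(z)\preceq_K F(x)$.

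Every trap is spurious. Every spurious point is Pareto stationary, that is, $w^T\mathrm DF(x)=0$ for some $w\in K^*\setminus\{0\}$. We will bound the occurrence of spurious points from above and prove the existence of traps.

A GOE matrix of order $n$ is real symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. We denote its eigenvalues by $\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors by $u_1,\dots,u_n$. We use the following facts.

**(F1)** The ordered eigenvalues have density
$$Z_n^{-1}\prod_{i<j}(\lambda_j-\lambda_i)\exp\Big(-\sum_i\lambda_i^2/4\Big),\qquad \frac{Z_n}{Z_{n-1}}=2^{(n+1)/2}\,\Gamma(n/2).$$
The empirical moments of the $\lambda_i/\sqrt n$ converge in probability to those of the semicircle law on $[-2,2]$ [2].

**(F2)** The operator norm exceeds $3\sqrt n$ with exponentially small probability [9].

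**(F3)** For fixed $k$, the variables $n^{1/6}(\lambda_j+2\sqrt n)$, $j\le k$, converge jointly in law to the smallest eigenvalues $\Lambda_1<\dots<\Lambda_k$ of the stochastic Airy operator with $\beta=1$. These are almost surely distinct [19].

**(F4)** The symmetric matrices with a multiple eigenvalue form an algebraic cone of codimension two (see [4]).

Throughout, $C$ denotes a positive constant independent of $n$.

## 3 Vector optimization of Rayleigh quotients

Given real symmetric matrices $A_1,\dots,A_m$ of order $n\ge3$, we consider
$$\min_K\ F(x)=(x^TA_1x,\dots,x^TA_mx)^T\quad\text{s.t. }x\in\mathcal S^{n-1}.\tag{1}$$
A *spurious front* is a connected component of the set of spurious points, after identifying $x$ with $-x$.

Put $A(w)=\sum_iw_iA_i$, with eigenvalues $\lambda_j(w)$. Then $w^T\mathrm DF(x)=0$ exactly when $x$ is an eigenvector of $A(w)$. If the $A_i$ are independent GOE matrices, so are the matrices $A(w)$ as $w$ runs over any orthonormal basis.

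The methods of [7] take steps $x_{k+1}=R_{x_k}(t_kd_k)$, where $R$ is a retraction. The next observation holds for any vector transport and any conjugate gradient parameter.

**Proposition 1.** Let $x^*$ be a trap. There are a point $y$ and a neighborhood $U_0$ of $x^*$ with the following property. If $x_0\in U_0$ and
$$F(R_{x_k}(td_k))\preceq_K F(x_k)\qquad(0\le t\le t_k,\ k\ge0),$$
then $F(y)\prec_K F(x)$ for every iterate and every accumulation point $x$.

*Proof.* Choose $y$ with $F(y)\prec_K F(x^*)$. Take a small closed ball $U$ around $x^*$ on which $F(y)\prec_K F$ and in which only $x^*$ satisfies $F\preceq_K F(x^*)$. The compact set $F(x^*)-F(\partial U)$ misses $K$. So does $F(x_0)-F(\partial U)$ when $x_0$ is close to $x^*$. The search curves form a continuous path in $\{F\preceq_K F(x_0)\}$, so they never reach $\partial U$. ∎

We will also need two generic properties.

**Assumption 1.** For each $p\in\mathbb R^m$, only finitely many $x\in F^{-1}(p)$ are eigenvectors of some $A(w)$ with $w\neq0$.

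**Assumption 2.** If $x,y$ are unit eigenvectors of the same $A(w)$, $w\ne0$, and $F(x)=F(y)$, then $x=\pm y$.

**Lemma 1.** Assumptions 1 and 2 hold for Lebesgue almost every $(A_1,\dots,A_m)$.

*Proof.* Consider the complex system
$$z^Tz=0,\qquad z^TA_iz=0\ \ (1\le i\le m),\qquad A(w)z=sz,$$
with $z\ne0$ and $w\ne0$. The parameters $([z],[w:s])$, subject to $z^Tz=0$, have dimension $n+m-2$. For fixed parameters, complete $w$ to a basis of $\mathbb C^m$. The system imposes $n$ independent affine conditions on $A(w)$ and one on each of the other $m-1$ matrices. Hence it has no solution outside a proper algebraic set of tuples, whose real points form a null set.

For every other tuple and every $p$, the complex projective variety
$$\{[z]:\ z^TA_iz=p_iz^Tz\text{ for all }i,\ \ z,A_1z,\dots,A_mz\text{ are linearly dependent}\}$$
misses the hypersurface $z^Tz=0$. It is therefore finite, which gives Assumption 1.

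If Assumption 2 fails, then $x$ and $y$ have the same eigenvalue $s=w^TF(x)$. Normalizing $x+y$ and $x-y$ gives orthonormal vectors $u,v$ with
$$A(w)u=su,\qquad A(w)v=sv,\qquad u^TA_iv=0\ \ (1\le i\le m).$$
These are $(2n-1)+(m-1)$ independent affine conditions, whereas $(u,v,[w:s])$ has only $2n-3+m$ real parameters. The exceptional tuples again form a null set. ∎

## 4 Landscape analysis

Both theorems depend on the lowest spectral gap of a GOE matrix. Set
$$g=\lambda_2-\lambda_1,\qquad \Sigma=\sum_{j\ge3}\frac1{(\lambda_j-\lambda_1)(\lambda_j-\lambda_2)}.$$
Substituting $\lambda_1=c-t/2$ and $\lambda_2=c+t/2$ in (F1) shows that $g$ has density $t\,p_n(t)$, where
$$p_n(t)=\frac{\exp(-t^2/8)}{Z_n}\int\limits_{c+t/2<\lambda_3<\dots<\lambda_n}\exp\Big(-\frac{c^2}2-\sum_{j\ge3}\frac{\lambda_j^2}4\Big)\prod_{j\ge3}\Big((\lambda_j-c)^2-\frac{t^2}4\Big)\prod_{3\le i<j}(\lambda_j-\lambda_i)\,dc\,d\lambda.\tag{2}$$

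**Lemma 2.** The function $p_n$ is nonincreasing on $[0,\infty)$, and
$$\lim_{n\to\infty}n^{-1/3}p_n(0)=\kappa:=\lim_{s\downarrow0}\frac{2\,\mathbb P(\Lambda_2-\Lambda_1\le s)}{s^2}\in(0,\infty).$$
Moreover, there is $s_1>0$ such that, for large $n$ and $0<t\le s_1n^{-1/6}$,
$$p_n(t)\ge\tfrac12p_n(0),\qquad \mathbb E[\Sigma\mid g=t]\le Cn^{1/6}/t.\tag{3}$$

*Proof.* The integrand in (2), extended by zero, is nonincreasing in $t\ge0$. It is also jointly log-concave in all variables, being a Gaussian times a product of positive linear forms on a convex set. By Prékopa's theorem that marginals of log-concave functions are log-concave [18], $p_n$ is nonincreasing and log-concave. The integrand vanishes on the moving boundary, so differentiation gives
$$-\frac{p_n'(t)}{p_n(t)}=\frac t4+\frac t2\,\mathbb E[\Sigma\mid g=t].\tag{4}$$

Put $\tilde p_n(s)=n^{-1/3}p_n(n^{-1/6}s)$. Then $s\tilde p_n(s)$ is the density of $n^{1/6}g$, and monotonicity gives $\tilde p_n(s)\le2/s^2$. By Helly's theorem, every subsequence has a further subsequence converging pointwise on $(0,\infty)$ to a nonincreasing log-concave function $p$. By (F3), $sp(s)$ is a density of $\Lambda_2-\Lambda_1$.

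Thus $p$ is positive and continuous on an interval $(0,s_0)$, and it does not depend on the subsequence there. A concave function on a bounded interval is bounded above, so $p(0+)$ is finite. It is positive and equals $\kappa$. Monotonicity and log-concavity give
$$\tilde p_n(s)\le\tilde p_n(0)\le\tilde p_n(s)^2/\tilde p_n(2s).$$
Letting $n\to\infty$ and then $s\downarrow0$ proves $\tilde p_n(0)\to\kappa$.

Choose $s_1<s_0/2$ with $p(s_1)>\kappa/2$. This gives the first inequality in (3). For $s\le s_1$, concavity gives
$$-(\log\tilde p_n)'(s)\le s_1^{-1}\log\big(\tilde p_n(s_1)/\tilde p_n(2s_1)\big)\le C.$$
Together with (4), this gives the second. ∎

The next lemma says that the gap is noise sensitive. Related decorrelation estimates for the largest eigenvalue in the complex case appear in [3]. Our proof uses the standard Wiener chaos approach to noise sensitivity [6].

**Lemma 3.** Let $\eta$ be smooth with compact support in $(0,\infty)$, and put $\phi(A)=\eta(n^{1/6}g(A))$. If $A,A'$ are independent GOE matrices and $|t|<1$ is fixed, then
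$$\operatorname{Cov}\big(\phi(A),\phi(tA+\sqrt{1-t^2}A')\big)\to0.$$

*Proof.* The GOE is the standard Gaussian measure for the inner product $\frac12\operatorname{tr}XY$. Let $H_k$ be the projection of $\phi$ onto the $k$th Wiener chaos. The covariance equals $\sum_{k\ge1}t^k\mathbb EH_k^2$, and $\sum_k\mathbb EH_k^2\le\sup\eta^2$. So it suffices to prove $\mathbb EH_k^2\to0$ for each fixed $k\ge1$.

The polynomial $H=H_k$ is invariant under orthogonal conjugation, so it is a polynomial in $\operatorname{tr}A,\dots,\operatorname{tr}A^k$. Hence $\nabla H(A)=P_A(A)$, where $P_A$ is a univariate polynomial of degree less than $k$ whose coefficients are invariant polynomials of $A$. Put
$$Q_A(s,s')=\frac{P_A(s)-P_A(s')}{s-s'}.$$
Invariant polynomials have zero derivative along $u_iu_j^T+u_ju_i^T$ for $i<j$. These orthonormal directions are therefore eigenvectors of $\nabla^2H(A)$, with eigenvalues $Q_A(\lambda_i,\lambda_j)$. Consequently,
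$$\mathbb E\sum_{i<j}Q_A(\lambda_i,\lambda_j)^2\le\mathbb E\|\nabla^2H\|_{\mathrm{HS}}^2=k(k-1)\,\mathbb EH^2.\tag{5}$$

By (F1), (F2), and the equivalence of norms on polynomials of bounded degree, there is an event $\mathcal E_n$ of probability tending to one on which
$$Q(\lambda_1,\lambda_2)^2\le C_kn^{-2}\sum_{i<j}Q(\lambda_i,\lambda_j)^2$$
for all symmetric polynomials $Q$ of degree at most $k$. Apply (5) and the Cauchy–Schwarz inequality separately on $\mathcal E_n$ and on its complement. This gives
$$\mathbb E|Q_A(\lambda_1,\lambda_2)|=o(1)\,(\mathbb EH^2)^{1/2}.$$
Finally, $\phi$ is Lipschitz, and Gaussian integration by parts yields
$$k\,\mathbb EH^2=\mathbb E\langle\nabla\phi,\nabla H\rangle=\mathbb E\big[n^{1/6}g\,\eta'(n^{1/6}g)\,Q_A(\lambda_1,\lambda_2)\big].$$
Since $s\eta'(s)$ is bounded, $\mathbb EH^2\to0$. ∎

### 4.1 Problems with two objectives

After an orthogonal change of coordinates in $\mathbb R^2$, the unit vectors of $K^*$ are $w(\theta)=(\cos\theta,\sin\theta)^T$, $0\le\theta\le\alpha$, where $0<\alpha<\pi$. For the usual Pareto order, $\alpha=\pi/2$.

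Write $A=A(w(\theta))$ and $B=dA/d\theta$, so that $dB/d\theta=-A$. For independent GOE data, almost surely $A_1$ and $A_2$ have no common eigenvector, and by (F4) the spectrum of $A$ is simple for every $\theta$. Define
$$b_j=u_j^TBu_2,\qquad y=\sum_{j\ne2}\frac{b_ju_j}{\lambda_2-\lambda_j},\qquad r(\theta)=y^T(\lambda_2I-A)y=\sum_{j\ne2}\frac{b_j^2}{\lambda_2-\lambda_j}.$$

**Proposition 2.** Suppose these two almost sure properties hold. Every spurious point has the form $\pm u_2(\theta)$ with $\theta\in[0,\alpha]$ and $r(\theta)\ge0$. Conversely, if $0<\theta<\alpha$ and $r(\theta)>0$, then $u_2(\theta)$ is a trap.

*Proof.* The stationary points are $x=\pm u_k(\theta)$, $\theta\in[0,\alpha]$. For $k=1$ they are the only minimizers of $w^TF$, where $w=w(\theta)$, so they are Pareto optimal. In general, $\mathrm DF(x)$ has rank one and kernel $T=\{x,Bx\}^\perp$.

Suppose the form $A-\lambda_kI$ has a negative direction in $T$. Take $v\perp e$ with $v\neq0$. Since $w^Te>0$, the vectors $v,w$ are independent. The level set of $v^TF$ through $x$ is therefore smooth near $x$, with tangent space $T$. Along a curve in this level set with the negative direction as tangent, $w^TF$ strictly decreases. Thus $F-F(x)$ is a negative multiple of $e$ there, and $x$ is not spurious.

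For $k\ge3$, such a direction exists in $\operatorname{span}(u_1,u_2)\cap T$. For $k=2$, the form $A-\lambda_2I$ on $x^\perp$ is nondegenerate with one negative eigenvalue. The space $T$ is the orthogonal complement of $y$ for this form, and the value of the form at $y$ is $-r$. Hence the form has a negative direction in $T$ if $r<0$, and it is positive definite on $T$ if $r>0$. This proves the first claim.

Now let $r>0$ and $w\in\operatorname{int}K^*$. Suppose $x_l\to x=u_2(\theta)$, with $x_l\ne x$ and $F(x_l)\preceq_K F(x)$. Let $\xi$ be a limit point of $(x_l-x)/\|x_l-x\|$. Then $\mathrm DF(x)\xi\in-K$ and $w^T\mathrm DF(x)\xi=0$, so $\xi\in T$. But
$$(x_l-x)^T(A-\lambda_2I)(x_l-x)=w^T(F(x_l)-F(x))\le0,$$
which contradicts positive definiteness on $T$.

It remains to show that $x$ is strictly dominated. By Brickman's theorem [22], the image of $\mathcal S^{n-1}$, $n\ge3$, under two real quadratic forms is convex. If $F(x)$ were on its boundary, $x$ would be a lowest eigenvector of $A(w')$ for some unit $w'$. The case $w'=\pm w$ is impossible because $\lambda_1<\lambda_2<\lambda_n$. Any other $w'$ would make $x$ a common eigenvector. So $F(x)$ is interior, and $F(x)-se$ is attained for small $s>0$. ∎

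**Theorem 1.** Let $A_1,A_2$ be independent GOE matrices of order $n\ge3$, and let $N_n$ be the number of spurious fronts of (1). Then
$$\mathbb EN_n=\frac{3\alpha}{\sqrt\pi}\,\frac{\Gamma((n-1)/2)}{\Gamma(n/2)}\,p_{n-1}(0)+\mathbb P(r(0)>0),\tag{6}$$
and the last term is $O(n^{-2/3})$. In particular,
$$\mathbb EN_n\sim3\sqrt{2/\pi}\;\kappa\,\alpha\,n^{-1/6},$$
and with probability $1-O(n^{-1/6})$ the problem has no spurious point.

*Proof.* We have $y=u_2'$, $\lambda_2'=u_2^TBu_2$, and $(\lambda_2I-A)y=(B-\lambda_2'I)u_2$. Differentiate the last identity and multiply by $y^T$. This gives $y^T(\lambda_2I-A)y'=2y^T(B-\lambda_2'I)y$, and hence
$$r'=3\,y^T(B-\lambda_2'I)y.\tag{7}$$
For fixed $\theta$, the matrices $A,B$ are independent GOE matrices. Given $A$ and $b=(b_j)_{j\ne2}$, formula (7) shows that $r'$ is centered Gaussian with variance $36\|y\|^4$.

Almost surely, all zeros of $r$ are simple. Indeed, when $b\ne0$, the equation $r=0$ is one condition on $(A,b)$, and $r'=0$ is a nontrivial linear condition on the remaining entries of $B$. The set $b=0$ has codimension $n-1\ge2$. So $r=r'=0$ defines a semialgebraic set of codimension at least two, and its union over $\theta$ is null. Also, $r(0)r(\alpha)\ne0$ almost surely.

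The map $\theta\mapsto\pm u_2(\theta)$ is injective on $[0,\alpha]$. If $M$ is the number of zeros of $r$ in this interval, Proposition 2 gives
$$2N_n=M+\mathbf 1_{r(0)>0}+\mathbf 1_{r(\alpha)>0}.\tag{8}$$

We compute $\mathbb EM$ by the Kac–Rice method. Let $M_t$ count the solutions of $r=t$ in $[0,\alpha]$. Since $r$ is semialgebraic in $(w,A_1,A_2)$, the finite values of $M_t$ are bounded in terms of $n$ alone. Also $M_t=M$ for small $|t|$. The area formula, dominated convergence, and stationarity in $\theta$ give
$$\mathbb EM=\lim_{\varepsilon\downarrow0}\frac\alpha{2\varepsilon}\mathbb E\big[|r'|\mathbf 1_{|r|<\varepsilon}\big]=6\sqrt{2/\pi}\,\alpha\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\mathbb E\big[\|y\|^2\mathbf 1_{|r|<\varepsilon}\big].\tag{9}$$

Write $s=\lambda_2$, and denote the other eigenvalues by $\mu_1<\dots<\mu_{n-1}$. By (F1), the density of $(s,\mu)$ is the GOE density of order $n-1$ for $\mu$, multiplied by
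$$\frac{Z_{n-1}}{Z_n}\exp(-s^2/4)\prod_j|s-\mu_j|\;\mathbf 1_{\mu_1<s<\mu_2}.$$
For fixed $(\mu,b)$, the quantity $r$ is a decreasing bijection from $s\in(\mu_1,\mu_2)$ onto $\mathbb R$, and **its derivative is exactly $-\|y\|^2$**. We change variables from $s$ to $r$ and use $(\mu_{n-1}-\mu_1)^{n-1}$ for domination. The last limit in (9) becomes
$$\frac{Z_{n-1}}{Z_n}\,\mathbb E\Big[\exp(-\nu_1^2/4)\prod_j|\nu_1-\mu_j|\Big].\tag{10}$$
Here $\mu$ is now a GOE spectrum of order $n-1$, the vector $b$ is an independent standard Gaussian, and $\nu_1$ is the zero of $r$ in $(\mu_1,\mu_2)$.

The zeros of $b^T(sI-\operatorname{diag}\mu)^{-1}b$ are the eigenvalues $\nu_1<\dots<\nu_{n-2}$ of the compression of $\operatorname{diag}\mu$ to $b^\perp$. By orthogonal invariance, we may regard $\mu$ and $\nu$ as the spectra of a GOE matrix $X$ of order $n-1$ and of its leading principal submatrix of order $n-2$. Expanding the bordered determinant gives
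$$|\det(X-\nu_1I)|=h^2\prod_{j\ge2}(\nu_j-\nu_1),$$
where $h$ is a standard Gaussian independent of $\nu$.

Comparing (F1) in order $n-2$ with (2) in order $n-1$, with $c=\nu_1$, shows that the expectation in (10) equals $(Z_{n-1}/Z_{n-2})\,p_{n-1}(0)$. Therefore
$$\mathbb EM=\frac{6\alpha}{\sqrt\pi}\,\frac{\Gamma((n-1)/2)}{\Gamma(n/2)}\,p_{n-1}(0),\tag{11}$$
and (6) follows from (8).

Finally, outside an event of exponentially small probability, $\|A\|\le3\sqrt n$ and $\sum_{j\ge3}b_j^2\ge n/2$. Then $r>0$ implies $g<12b_1^2/\sqrt n$. Since $b_1$ is independent of $g$ and $\mathbb P(g<t)\le p_n(0)t^2/2$, this has probability at most $216\,p_n(0)/n$. Lemma 2, Stirling's formula, and Markov's inequality complete the proof. ∎

**Remark 1.** For $n=3$ we have $p_2(0)=1/4$, so (11) gives $\mathbb EM=3\alpha/\pi$. As $\alpha\uparrow\pi$, this counts the three real inflection points of the cubic $\det(sI-A(w))=0$, which provides a check on the constant.

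### 4.2 Problems with three or more objectives

We first show that the two smallest eigenvalues of $A(w)$ cross in every open set of weights. We then show that a crossing forces a trap.

**Proposition 3.** Let $m\ge3$, let $A_1,\dots,A_m$ be independent GOE matrices, and fix a nonempty open set $\Omega\subset\mathcal S^{m-1}$. With probability tending to one, $\lambda_1(w)=\lambda_2(w)$ for some $w\in\Omega$.

*Proof.* By restricting to a three-dimensional subspace that meets $\Omega$, we may assume $m=3$. By (F4), almost surely the spectrum of $A(w)$ is simple outside a finite subset of $\mathcal S^2$. We apply Stokes' theorem to a form that is bounded unless a crossing occurs.

*Step 1: differential identities.* Where the spectrum is simple, choose local smooth eigenvectors and put
$$F_{ij}=(u_i^TA_ku_j)_{k=1}^3,\qquad \omega_{ji}=u_j^Tdu_i=\frac{F_{ij}^Tdw}{\lambda_i-\lambda_j}\quad(i\ne j).$$
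Set
$$a=F_{22}-F_{11},\qquad b=F_{12},\qquad \omega=\omega_{12},\qquad J=\det(w,a,b).$$
The form $J\omega$ does not depend on the signs of the eigenvectors. We have $dg=a^Tdw$ and $\omega=b^Tdw/g$. With $\sigma$ the area form of $\mathcal S^2$, it follows that
$$dg\wedge\omega=\frac Jg\,\sigma,\qquad d\omega=\sum_{j\ge3}\omega_{j1}\wedge\omega_{j2}.\tag{12}$$
Differentiating $F_{ij}$ gives $da=4b\,\omega+2R_1$ and $db=-a\,\omega+R_2$, where
$$R_1=\sum_{j\ge3}(F_{2j}\omega_{j2}-F_{1j}\omega_{j1}),\qquad R_2=\sum_{j\ge3}(F_{2j}\omega_{j1}+F_{1j}\omega_{j2}).$$
The terms containing $\omega$ vanish in the derivative of the determinant, so
$$dJ=\det(dw,a,b)+2\det(w,R_1,b)+\det(w,a,R_2).\tag{13}$$

*Step 2: conditional estimates.* Fix $w$ and condition on $A(w)$. The vectors $F_{ij}$, $i<j$, are independent standard Gaussians in the plane $w^\perp$. The tangential part of $a$ is an independent centered Gaussian with covariance $4I$, and its normal part is $gw$. Thus $J$ is independent of $A(w)$, and its law is independent of $n$ and has no atom at zero.

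Regard $R_1,R_2$ as linear maps of $w^\perp$. Their conditional means are $-g\Sigma I$ and $0$. Their entries have conditional variances at most $C\sum_{j\ge3}(\lambda_j-\lambda_2)^{-2}$. The identity
$$\frac1{\lambda_j-\lambda_2}=\frac1{\lambda_j-\lambda_1}+\frac g{(\lambda_j-\lambda_1)(\lambda_j-\lambda_2)}$$
bounds the square root of this sum by $\Sigma^{1/2}+g\Sigma$. The first term of (13) has norm at most $g\|b\|$, since $dw$ and $b$ are tangential. Moreover, $R_1,R_2,d\omega$ are conditionally independent of $(a,b)$. For $g\le1$ we obtain
$$\mathbb E\big[\,|J\omega|+|dJ\wedge\omega|+|J\,d\omega|\ \big|\ A(w)\big]\le C\Big(\frac{1+\Sigma^{1/2}}g+\Sigma\Big).\tag{14}$$

*Step 3: Stokes' theorem.* Choose a smooth function $\zeta\ge0$ with compact support in $\Omega$ and $\int\zeta\sigma=1$. Choose a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and put $\eta(s)=-\chi'(s)/s$. Fix $0<\varepsilon<\min(s_1,1)$ and set $\delta=\varepsilon n^{-1/6}$.

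For the form $\Theta=\zeta\,\chi(g/\delta)\,J\omega$, formula (12) gives
$$d\Theta=-\zeta\,\delta^{-2}\eta(g/\delta)J^2\sigma+\Xi,\qquad \Xi=\chi(g/\delta)\big(J\,d\zeta\wedge\omega+\zeta\,dJ\wedge\omega+\zeta J\,d\omega\big).$$
Let $X=\int|\Xi|$. By (14), (3), and Jensen's inequality,
$$\mathbb EX\le Cp_n(0)\int_0^\delta\big(1+n^{1/12}t^{-1/2}+n^{1/6}\big)\,dt\le C\sqrt\varepsilon\,p_n(0),\tag{15}$$
where $C$ is independent of $\varepsilon$. In particular, $X$ is almost surely finite.

Suppose there is no crossing in $\Omega$. Then $g$ is bounded away from zero on the support of $\zeta$. So $\Theta$ is bounded and is smooth outside a finite set, and $d\Theta$ is integrable. Removing small discs around the exceptional points and letting their radii tend to zero gives $\int d\Theta=0$. Hence
$$\int\zeta\,\delta^{-2}\eta(g/\delta)J^2\sigma\le X.\tag{16}$$

*Step 4: the left side of (16) is usually large.* For $\tau>0$, let
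$$Y=\int\zeta\,\delta^{-2}\eta(g/\delta)\,\sigma,\qquad Y_\tau=\int\zeta\,\delta^{-2}\eta(g/\delta)\mathbf 1_{J^2<\tau}\,\sigma.$$
Then
$$\mathbb EY=-\int_0^1\chi'(s)p_n(\delta s)\,ds\ge\tfrac12p_n(0),\qquad \mathbb EY_\tau=\mathbb P(J^2<\tau)\,\mathbb EY.$$
The matrices $A(w)$ and $A(w')$ have correlation $w^Tw'$. Lemma 3 and dominated convergence therefore give $\operatorname{Var}Y=o(n^{2/3})$ for fixed $\varepsilon$. By Lemma 2, $Y/\mathbb EY\to1$ in probability.

Inequality (16) implies $\tau(Y-Y_\tau)\le X$. So it forces at least one of the events
$$Y<\tfrac12\mathbb EY,\qquad Y_\tau>\tfrac14\mathbb EY,\qquad X\ge\tfrac\tau4\mathbb EY.$$
By Markov's inequality and (15),
$$\limsup_{n\to\infty}\mathbb P(\text{no crossing in }\Omega)\le4\,\mathbb P(J^2<\tau)+C\sqrt\varepsilon/\tau.$$
Let $\varepsilon\downarrow0$ and then $\tau\downarrow0$. ∎

The second proposition is deterministic. Its topological ingredient is that a real eigenvector changes sign around a crossing [11]. It is stated for matrices normalized as follows.

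**Assumption 3.** For a given $\varepsilon\in(0,1)$, we have $n\ge m+2$ and $|\lambda_j(w)+1|\le\varepsilon$ for all unit $w$ and all $j\le m+2$.

**Proposition 4.** Fix a unit vector $w_0\in\operatorname{int}K^*$ and $\gamma>0$. There are $\varepsilon,\rho>0$, independent of $n$ and of the matrices, with the following property. If Assumptions 1–3 hold and $\lambda_1(\bar w)=\lambda_2(\bar w)$ for some unit $\bar w$ with $\|\bar w-w_0\|<\rho$, then there is a trap $x$ with $\|F(x)+w_0\|<\gamma$.

*Proof.* Choose a basis $v_1,\dots,v_m\in K^*$ of $\mathbb R^m$ such that $v_i^Te=1$ and $w_0$ is a strictly positive combination of the $v_i$. We use the Pascoletti–Serafini scalarization [17]
$$\Phi_q(x)=\max_iv_i^T(F(x)-q),\qquad q\in\mathbb R^m.$$
We may decrease $\gamma$. We choose $\gamma$, then $\rho$, and then $\varepsilon\le\rho^2/9$ sufficiently small.

Assumption 3 gives $\|F\|\le1+\varepsilon$. Expanding the square shows that, for unit $w$ and $\varepsilon\le\varepsilon'\le1$,
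$$w^TF(x)\le-1+\varepsilon'\quad\Longrightarrow\quad\|F(x)+w\|\le3\sqrt{\varepsilon'}.\tag{17}$$

*Step 1: a local minimizer $x$ of $\Phi_q$ with $\|F(x)+w_0\|<\gamma$ is strict and satisfies*
$$F(x)=q+\Phi_q(x)e.\tag{18}$$
For each $l$, there is a unit vector $z_l$ with $v_i^T(z_l-w_0)>0$ for all $i\ne l$. To find it, solve $w_0^Th=0$ and $v_i^Th=1$ for $i\ne l$, and normalize $w_0+th$ for small $t>0$.

Suppose the index $l$ is inactive at $x$. The space $L=\{x,A_1x,\dots,A_mx\}^\perp$ has codimension at most $m+1$. It therefore contains a unit vector $\xi$ with $z_l^TF(\xi)\le\lambda_{m+2}(z_l)$. By (17), $\|F(\xi)+z_l\|\le3\sqrt\varepsilon$. For small $\gamma$ and $\varepsilon$, this gives $v_i^T(F(\xi)-F(x))<0$ for all $i\ne l$. But
$$F(x\cos t+\xi\sin t)=F(x)+\sin^2t\,\big(F(\xi)-F(x)\big),\tag{19}$$
which contradicts local minimality. Thus all indices are active, which is (18).

A nearby point with the same value of $\Phi_q$ is also a local minimizer. By (18), it has the same value of $F$. By the first-order condition, it is an eigenvector of $A(w)$ for some $w\in\operatorname{conv}(v_i)$. Assumption 1 leaves only finitely many such points, so $x$ is strict.

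*Step 2: Step 1 applies to global minimizers.* Let $D$ be the open ball of radius $2\rho$ around $-w_0$. Let $q\in D$, and let $x$ minimize $\Phi_q$ globally. Comparison with $u_1(w_0)$, using (17), gives $\Phi_q(x)\le C\rho$. Hence $v_i^T(F(x)+w_0)\le C\rho$ for all $i$, and so $w_0^TF(x)\le-1+C\rho$. For small $\rho$, (17) gives $\|F(x)+w_0\|<\gamma$.

*Step 3: some $\Phi_q$ with $q\in D$ has global minimizers $x\ne\pm y$.* Let $V$ be a two-dimensional subspace of the lowest eigenspace of $A(\bar w)$. For unit $u\in V$, (17) gives $F(u)\in D$.

For small $\rho$, the vector $\bar w$ is a strictly positive combination of the $v_i$. If $\Phi_{F(u)}(z)\le0$, then $\bar w^TF(z)\le\lambda_1(\bar w)$. Equality must hold, so $z$ is an eigenvector of $A(\bar w)$ and $F(z)=F(u)$. By Assumption 2, the only global minimizers of $\Phi_{F(u)}$ are $\pm u$.

Suppose the global minimizer were unique up to sign for every $q\in D$. By compactness, it would define a continuous map $D\to\mathbb{RP}^{n-1}$. Composed with $F$, this map would factor the inclusion of the projective line of $V$ through the contractible set $D$. This is impossible, because a projective line is not null-homotopic in $\mathbb{RP}^{n-1}$.

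*Step 4: breaking the tie.* Take $q,x,y$ from Step 3, and put $\Phi^*=\min\Phi_q$. By (18), $F(x)=F(y)$. The sets
$$W(z)=\{w\in\operatorname{conv}(v_i):w^T\mathrm DF(z)=0\},\qquad z\in\{x,y\},$$
are nonempty, compact, and convex. By Assumption 2, they are disjoint. Since $w^Te=1$ on both, strict separation gives a vector $h$ with $w^Th<0$ on $W(x)$ and $w^Th>0$ on $W(y)$.

Linear programming duality gives
$$\inf_\xi\max_iv_i^T(\mathrm DF(x)\xi+h)=\max_{w\in W(x)}w^Th<0,$$
and similarly at $y$ with $-h$. So there are tangent vectors $\xi$ at $x$ and $\xi'$ at $y$ such that, for all $i$,
$$v_i^T(\mathrm DF(x)\xi+h)<0,\qquad v_i^T(\mathrm DF(y)\xi'-h)<0.$$
Consequently, for a small closed ball $U$ around $x$, all $x'\in U$, and all small $s>0$,
$$\Phi_{q+sh}(x')>\Phi_q\Big(\frac{x'+s\xi}{\|x'+s\xi\|}\Big)\ge\Phi^*>\Phi_{q+sh}\Big(\frac{y+s\xi'}{\|y+s\xi'\|}\Big).\tag{20}$$

Shrink $U$ so that $x$ is the only minimizer of $\Phi_q$ in $U$ and $\|F+w_0\|<\gamma$ on $U$. Let $x_s$ minimize $\Phi_{q+sh}$ on $U$, and let $y_s$ minimize it globally. For small $s$, the point $x_s$ is interior to $U$, and $q+sh\in D$. Step 1 thus applies to both points.

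By (18) and (20), $F(x_s)-F(y_s)$ is a positive multiple of $e$, so $F(y_s)\prec_K F(x_s)$. Finally, $F(z)\preceq_K F(x_s)$ implies $\Phi_{q+sh}(z)\le\Phi_{q+sh}(x_s)$. By strictness, no nearby $z\neq x_s$ satisfies this. Hence $x_s$ is a trap. ∎

**Theorem 2.** Fix $m\ge3$ and the cone $K$, and let $A_1,\dots,A_m$ be independent GOE matrices of order $n$. For every unit vector $w_0\in\operatorname{int}K^*$ and every $\gamma>0$, with probability tending to one as $n\to\infty$, problem (1) has a trap $x$ with
$$\Big\|\frac{F(x)}{2\sqrt n}+w_0\Big\|<\gamma.$$

*Proof.* Divide the matrices by $2\sqrt n$, and take $\varepsilon,\rho$ from Proposition 4. Assumptions 1 and 2 hold almost surely by Lemma 1. By (F2), with probability tending to one, all the functions $\lambda_j(w)$ are Lipschitz with a constant depending only on $m$. Applying (F3) on a fixed finite net of $\mathcal S^{m-1}$ then shows that Assumption 3 holds with probability tending to one. Proposition 3 supplies a crossing within distance $\rho$ of $w_0$, and Proposition 4 gives the trap. ∎

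**Remark 2.** By (17), the rescaled Pareto front approaches the part $-(K^*\cap\mathcal S^{m-1})$ of the unit sphere. Theorem 2 says that the values of traps become dense in this set. By Proposition 1, each trap captures an open set of starting points.

The traps are nevertheless shallow on the scale $\sqrt n$. Fix $c>0$, use the normalization above, and suppose $F(y)\preceq_K F(x)-ce$. Project $F(y)$ onto the unit ball and move along $-e$ until reaching a unit vector $-z$. As in Step 1, some unit $\xi\in L$ satisfies $\|F(\xi)+z\|\le3\sqrt\varepsilon$. For small $\varepsilon$, this gives $F(\xi)\prec_K F(x)$, and (19) shows that $x$ is not spurious.

## 5 Conclusion and future work

For random Rayleigh quotients, the absence of nonglobal local optima survives the addition of a second objective, with an expected number of spurious fronts of exact order $n^{-1/6}$. With three or more objectives, it fails with probability tending to one, for every ordering cone.

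Several quantities remain undetermined. For $m=2$, we obtained the asymptotics of $\mathbb EN_n$, but only an upper bound on $\mathbb P(N_n\ge1)$. For $m\ge3$, we did not count the spurious fronts or estimate the measure of the starting points that they capture. It would also be useful to know whether the same dichotomy holds for non-Gaussian entries and for trace objectives on Stiefel manifolds.

## References

[1] W. Ai, M. Zhang, and J. Yuan. New results on the local-nonglobal minimizers of the generalized trust-region subproblem. arXiv:2409.01697.

[2] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[3] Z. Bao and G. Cipolloni. Numerical radius of non-Hermitian random matrices. arXiv:2510.02667.

[4] P. Breiding, K. Kozhasov, and A. Lerario. On the geometry of the set of symmetric matrices with repeated eigenvalues. arXiv:1807.04530.

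[5] P. Breiding, K. Kozhasov, and A. Lerario. Random spectrahedra. arXiv:1711.08253.

[6] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[7] K. Chen, E. H. Fukuda, and H. Sato. Nonlinear conjugate gradient method for vector optimization on Riemannian manifolds with retraction and vector transport. arXiv:2307.15515.

[8] B. Collins, P. Gawron, A. E. Litvak, and K. Życzkowski. Numerical range for random matrices. *J. Math. Anal. Appl.* 418 (2014).

[9] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[10] Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.* 154 (2014).

[11] G. Herzberg and H. C. Longuet-Higgins. Intersection of potential energy surfaces in polyatomic molecules. *Discuss. Faraday Soc.* 35 (1963).

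[12] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997. (Background for the chaos identities in Lemma 3.)

[13] M. Joswig and B. Straub. On the numerical range map. *J. Austral. Math. Soc. Ser. A* 65 (1998).

[14] L. R. Lucambio Pérez and L. F. Prudente. Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.* 28 (2018).

[15] L. R. Lucambio Pérez and L. F. Prudente. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617.

[16] J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.* 4 (1994).

[17] A. Pascoletti and P. Serafini. Scalarizing vector optimization problems. *J. Optim. Theory Appl.* 42 (1984).

[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).

[19] J. A. Ramírez, B. Rider, and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24 (2011).

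[20] M. Song, H. Liu, and Y. Xia. On local minimizers of quadratically constrained nonconvex homogeneous quadratic optimization with at most two constraints. arXiv:2107.05816.

[21] M. Wilkinson and E. J. Austin. Densities of degeneracies and near-degeneracies. *Phys. Rev. A* 47 (1993).

[22] L. Brickman. On the field of values of a matrix. *Proc. Amer. Math. Soc.* 12 (1961).
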